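# Concurrent Doubly-Linked Lists in Constant Amortized Time: Which Restrictions Are Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The version list of Ben-David et al. (DISC 2021) is a concurrent doubly-linked list whose updates take constant amortized time under any contention. It has four restrictions: nodes are added at one end only, no query may observe a removal, an insertion may fail, and no node is removed twice. We ask which of these restrictions constant time requires.

The first two can be dropped. We give a deterministic, linearizable, wait-free list with conditional insertion, removal and neighbor queries at every position. Assuming automatic garbage collection and at most one removal call per node, every operation takes $O(1)$ amortized steps using single-word CAS. The main tool is a scheme of immutable node labels under which breaking the symmetry between neighbors costs $O(1)$ on average, for every sequence of updates.

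For this list, neither remaining restriction can be dropped. In deterministic implementations from read, write and CAS for $P$ processes, repeated removals cost $\Omega(\log\log P)$ amortized steps, and insertions that cannot fail cost $\Omega(\log P)$.

## 1 Introduction

A sequential doubly-linked list can be changed or inspected in constant time at any node to which one holds a pointer. Concurrent lists usually lose this property. Removals of adjacent nodes conflict, and processes spend time retrying or helping one another. In Shafiei's general-purpose list [17], for example, the amortized bound for an update is linear in the contention.

Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei [6] avoided this cost in a list designed for multiversion garbage collection. Their list relies on four features of that application.

1. Nodes are inserted only at one end.
2. Removals cannot be observed. A search never looks for a removed node, so a removal may return while its node is still linked.
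3. Insertion is conditional. It fails if the position has changed.
4. Each node is passed to `remove` at most once.

The first two features are central to their design. Appended nodes are numbered consecutively, and the numbers define a balanced tree that decides which of two adjacent removals goes first. The other removal can leave its work to someone else. Insertion in the middle destroys the numbering. Once a query can observe a removal, the losing process can no longer simply leave.

We show that features 1 and 2 are nevertheless unnecessary. Keeping only 3 and 4, we obtain a deterministic wait-free list with $O(1)$ amortized steps per operation. The constant is independent of the number of processes, the word size and the length of the execution. To our knowledge, this is the first linearizable list from CAS with such a bound for insertions and removals at arbitrary positions. It has two components.

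The first is a *labeling scheme*. Cole and Vishkin's method [8] colors a pair of adjacent nodes by the first position at which their labels differ. With arbitrary labels, reaching a constant number of colors takes a log-star number of rounds, which is optimal for local algorithms [15]. We choose each label when its node is inserted, using only information stored at the insertion point. After any $m$ updates, the colors of all distinct pairs of inserted nodes that were ever adjacent have total length $O(m)$.

The second is a *list algorithm* in which the cost of a conflict is bounded by the length of a color. Two obstacles must be overcome. Many processes may arrive at one expensive conflict, and the same conflict may be recreated many times by inserting and removing a node. Our algorithm charges each pair of nodes only a constant number of times.

We then prove that the resulting list needs features 3 and 4, in any deterministic implementation from read, write and CAS. The need for feature 4 may be surprising, since a second removal of a node has no effect. The difficulty is that it cannot return until the first has taken effect.

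Our results concern time. We assume a garbage collector and, unlike [6], do not bound the memory retained by paused processes. We do not know whether the lower bounds are tight. Complete proofs appear in the appendices.

## 2 Related Work

**Doubly-Linked Lists.** Sundell and Tsigas [18] gave a lock-free doubly-linked list from single-word CAS. Shafiei [17] gave one with an amortized analysis: moves cost $O(1)$, and updates cost $O(\dot c)$ when $\dot c$ cursors are active. Her interface differs from ours. It permits competing deletions of one item and relocates cursors whose item is deleted. The list of [6] has constant amortized updates under the four restrictions above. Its removals take $O(\log L)$ steps in the worst case after $L$ appends. Wei et al. [20] later gave a simpler append-only list whose removal cost is linear in the length of a run of concurrent removals.

**Coloring and Helping.** Attiya and Dagan [2] and Afek et al. [1] used deterministic coloring to limit interference among multi-object operations. Closest to our work, Attiya and Hillel [4] maintain a coloring of the list nodes that keeps waiting chains short. Their CAS algorithm allows removals only at the ends, and their algorithm for arbitrary removals uses double-word CAS.

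We borrow several standard devices. These are records placed between nodes [19], descriptors for helping [5], a doorway combined with colors [7], and a slow path [14] with round-robin helping [11].

**Lower Bounds.** Our bound for repeated removals combines Jayanti's round-based scheduling [12] with the erasure of unseen processes, as in Kim and Anderson [13]. The bound for unconditional insertion is a short consequence of a theorem of Attiya, Hendler and Woelfel [3].

## 3 Preliminaries

There are $P$ asynchronous processes, which may crash. They communicate by read, write and CAS on $w$-bit words. The upper bounds count shared accesses and local word operations, including multiplication. Allocating $O(1)$ words takes $O(1)$ steps, and garbage collection is not charged. Each node has a $w$-bit identifier, such as its address, that differs from those of all other existing nodes.

An implementation has *amortized cost* at most $t$ if every finite execution with $m$ invocations contains at most $tm$ steps. This count includes the steps of unfinished operations. Logarithms are to base 2. Side 0 is the left and side 1 is the right.

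**Definition 1 (List Object).** A list is a sequence of nodes between two permanent sentinels. It is initially empty and supports the following operations.

- `tryInsert(a,b)`: if `a` and `b` are in the list and `b` immediately follows `a`, inserts a new node between them and returns it. Otherwise it returns `null`.
- `remove(x)`: removes the non-sentinel node `x`.
- `neighbor(x,s)`: returns the neighbor of `x` on side `s`. For a removed node it returns the last such neighbor, as a sequential list does. It is not called on the outer side of a sentinel.
- `contains(x)`: reports whether `x` is still in the list.

Node arguments must be sentinels or nodes that have already been inserted. A node may carry an immutable value supplied by its inserter, which we omit from the code.

**Assumption 2.** Each node is passed to `remove` at most once.

## 4 Labeling the Nodes

This section concerns a sequential history of updates. Between adjacent nodes $a$ and $b$ we place a *gap*, written $(a,b)$. Inserting $x$ replaces $(a,b)$ by new gaps $(a,x)$ and $(x,b)$. Removing $b$ replaces $(a,b)$ and $(b,c)$ by a new gap $(a,c)$. Different gaps may have the same endpoints at different times.

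All the gaps of a history form a *lineage tree*, which is not stored. Its root is the initial gap. In an insertion, $(a,x)$ and $(x,b)$ become the left and right children of $(a,b)$. In a removal, $(a,c)$ becomes the left and only child of $(a,b)$, while $(b,c)$ remains a leaf.

**Colors.** For different bit strings $X$ and $Y$, let $\mathrm{cv}(X,Y)=2p+X[p]$, where $p\ge0$ is the first position at which they differ. As observed in [8],

$$\mathrm{cv}(X,Y)\ne \mathrm{cv}(Y,Z), \tag{1}$$

since equality would force $X[p]=Y[p]$.

We use a variant of the Elias code [9]. For $n\ge0$ and $\ell=\lceil\log(n+1)\rceil$, let $\mathrm{code}(n)=(2n+1)2^\ell$. Its bit length is $|\mathrm{code}(n)|=2\ell+1$. The lowest set bit of a codeword determines its length. Hence codewords $c$ and $c'$ satisfy

$$c\equiv c' \pmod{2^{|c|}}\ \Longrightarrow\ c=c'. \tag{2}$$

The *color* of a gap $(a,b)$ is $\mathrm{code}(\mathrm{cv}(\mathrm{label}(a),\mathrm{label}(b)))$.

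**Labels.** Let $K\ge64$ be the least power of two with $2\lceil\log(6K^2+2w)\rceil+1\le K$. Thus $K=O(\log w)$. The *letter* of a gap consists of three $K$-bit fields:

- its *turn*, which is 1 if it is a right child and 0 otherwise;
- its depth in the lineage tree, modulo $2^K$;
- its color.

The *history* of a gap has rows $0,\dots,K-1$. Row $j$ is the letter of the gap's $j$th ancestor, or zero if there is no such ancestor. Row 0 is the gap's own letter.

We order the bits of a history by *shells*. Bit $i$ of a field in row $j$ belongs to shell $\max(i,j)$, where bit 0 is least significant. Ties are broken by row, then field, then bit. The first $3t^2$ bits are therefore the low $t$ bits of every field in the first $t$ rows.

The *label* of a node is the history of the gap into which it was inserted, in shell order, followed by the node's identifier. Sentinels use an all-zero history. By the choice of $K$, every color fits in $K$ bits.

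**Theorem 3.** *Each label, color and history can be computed in $O(1)$ steps when its node or gap is created. For every sequence of $m$ updates,*

$$\sum_{(a,b)}|\mathrm{color}(a,b)|=O(m),$$

*where the sum is over the distinct pairs of non-sentinel nodes that are ever adjacent.*

Turns and depths distinguish nodes that are close in the lineage tree. They are not enough for the theorem. Given a run of nodes with similar labels, one could insert a node after each and remove the originals, obtaining another such run cheaply. Recording colors prevents this, because the new nodes inherit different colors by (1).

Appendix A shows that only $O(m/t)$ pairs first differ in a shell between $t$ and $2t$. Their colors have $O(\log t)$ bits, and the theorem follows by summing over powers of two.

## 5 Maintaining the List

### 5.1 List Implementation

Figure 1 gives the code. An update is represented by a *descriptor*. It lists the `old` gaps that the update *consumes* and the `fresh` gaps that replace them, from left to right. An insertion lists its one old gap twice, and a removal lists its one fresh gap twice. The constructors compute labels, colors and histories as in Section 4. They also point a new node at its two fresh gaps.

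Every gap and every node has a *slot*, called `op`. An insertion is *published* in the slot of its old gap, and a removal in the slot of its node. A descriptor *wins* when its state is set to `won`. At that step its old gaps *die* and its fresh gaps are *born*. The initial gap is born at the start. A gap is *live* if it is born and not dead. A descriptor is *settled* once any of its old gaps is dead.

An insertion has rank $-1$. A removal consuming $g_0$ and $g_1$ has rank $\mathrm{cv}(\mathrm{color}(g_0),\mathrm{color}(g_1))$, where colors are read from the least significant bit. By (1), this is well defined, and descriptors from different slots that consume a common gap have different ranks. By (2), the rank of a removal satisfies

$$\mathrm{rank}<2\min\bigl(|\mathrm{color}(g_0)|,\,|\mathrm{color}(g_1)|\bigr). \tag{3}$$

```
class Node { Label label; Gap* gap[2]; Desc* op; bool marked, guard[2]; }
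class Gap  { Node* end[2]; int color; History hist; Desc* op; }
class Desc { Gap* old[2]; Gap* fresh[2]; int rank; State state; }
// Initially, slots are null, booleans are false, and states are empty sets.

 1 Desc* killer(Gap* g) {
 2   for d in [g->op, g->end[0]->op, g->end[1]->op]
 3     if (d != null && d consumes g && d->state == won) return d;
 4   return null; }
 5 bool settled(Desc* d) { return killer(d->old[0]) || killer(d->old[1]); }

 6 Gap* current(Node* x, int s) {
 7   g = x->gap[s]; d = killer(g);
 8   if (d == null || d is a removal of x) return g;
 9   CAS(&x->gap[s], g, d->fresh[1-s]); return d->fresh[1-s]; }
10 void link(Gap* g) { current(g->end[0], 1); current(g->end[1], 0); }

11 void resolve(Desc* d) {
12   loop {
13     v = d->state; R = rivals(d);
14     if (settled(d)) return;
15     for r in R { if (r->rank < d->rank) resolve(r); else warn(r, d); }
16     if (settled(d)) return;
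17     if (CAS(&d->state, v, won)) { link(d->fresh[0]); link(d->fresh[1]); } } }

18 void merge(Gap* g0, Gap* g1) {
19   b = g0->end[1]; n = newRemoval(g0, g1); link(g0); link(g1);
20   loop {
21     d = b->op; R = rivals(n);
22     if (settled(n)) return;
23     if (d != null && d and n have the same old gaps) resolve(d);
24     else { for r in R { resolve(r); }  CAS(&b->op, d, n); } } }
25 void evict(Node* b) { while (contains(b)) merge(current(b,0), current(b,1)); }

26 Node* neighbor(Node* x, int s) { return current(x, s)->end[s]; }
27 bool contains(Node* x) { d = x->op; return d == null || d->state != won; }

28 Node* tryInsert(Node* a, Node* b) {
29   g = current(a, 1); if (g->end[1] != b) return null;
30   x = newNode(g); n = newInsertion(g, x); link(g);
31   CAS(&g->op, null, n); resolve(g->op);
32   return (n->state == won) ? x : null; }

33 void remove(Node* x) {
34   for s in [0, 1] {
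35     b = neighbor(x, s);
36     if (b->marked && CAS(&b->guard[s], false, true)) evict(b); }
37   x->marked = true; evict(x); }
```

**Figure 1.** The lock-free implementation.

The code uses two further routines, each taking $O(1)$ steps.

- `rivals(d)` reads the slots of `d`'s old gaps and of their endpoints, except the slot intended for `d`. It returns the descriptors found there that share an old gap with `d`.
- `warn(r,d)` records `d`'s slot in `r`'s state. A state other than `won` is a subset of the at most four slots from which rivals can come. The routine retries a CAS that adds `d`'s slot until that slot is present or the state is `won`. A state changes at most five times.

Three rules organize the algorithm. First, before a descriptor wins, it settles its lower-ranked rivals and warns the others (line 15). A warning invalidates any CAS prepared without knowledge of the warner. Second, a removal is published only after the rivals seen by its publisher are settled (line 24). This prevents a stream of new rivals from delaying an old descriptor.

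Third, a process about to mark its node may become the *guard* of a marked neighbor (line 36). It must then remove that neighbor first. A node has at most one guard on each side, so few processes pay for its removal. We will see that this is enough to stop an expensive conflict from recurring.

### 5.2 Properties of the Implementation

The following results are proved in Appendix B.

**Theorem 4.** *Under Assumption 2, Figure 1 is a linearizable implementation of the list object.*

Successful updates are linearized when their descriptors win. The main step is to show that no gap is consumed by two winners.

**Theorem 5.** *Under Assumption 2, Figure 1 has amortized cost $O(1)$, and is therefore lock-free. Its `neighbor`, `contains` and `tryInsert` operations take $O(1)$ steps in the worst case.*

A removal competes with at most one other removal on each side, so helping follows paths of decreasing rank. A long path must pass through a removal whose neighbors are both marked. We charge its rank to the color of one of its gaps. The guards ensure that a pair of nodes is charged at most twice, so Theorem 3 bounds the total.

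**Theorem 6.** *Under Assumption 2, the list object has a deterministic, linearizable, wait-free implementation from read, write and single-word CAS with amortized cost $O(1)$. Queries take $O(1)$ steps in the worst case, and updates take $O(P^4\log^2 w)$.*

To obtain this version, an `evict` that has failed many times asks all processes for help. Its earlier failures pay for that help.

## 6 The Remaining Restrictions

The results of this section hold for all deterministic linearizable implementations from read, write and CAS objects, even of unbounded size. They count only shared accesses. The proofs are in Appendix C.

**Theorem 7.** *Suppose a node may be passed to `remove` several times, where removing an absent node has no effect. Then the amortized cost of the list object is $\Omega(\log\log P)$, even if nodes are inserted only at one end.*

The proof assigns a large group of removers to each node of a short list, and keeps most of them unseen. If an entire group is slow, we erase the unseen members of the other groups and obtain an expensive execution. Otherwise, all nodes are removed so quickly that a fast query cannot depend on all the removals.

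**Theorem 8.** *Suppose the list also supports `insertFirst()`, which always inserts a node after the left sentinel and returns it. Then its amortized cost is $\Omega(\log P)$, even without removals.*

## A Analysis of the Labels

This appendix proves Theorem 3.

### A.1 Computing Labels and Colors

Store a history row by row, with row 0 in the low bits. A child's history is obtained by shifting its parent's history and adding one letter.

To compare two histories, compute their exclusive-or and make $K$ consecutive copies of it with one multiplication. Apply a fixed mask that keeps only shell $t$ in copy $t$. The result has $3K^3=O(w)$ bits. Its lowest set bit identifies the first difference, say bit $i$ of field $f$ in row $j$, in shell $t$. The position of that bit in shell order is $3t^2+3j+f$ if $j<t$, and $3t^2+3t+f(t+1)+i$ otherwise. If the histories are equal, compare the identifiers.

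Lowest and highest set bits can be found in $O(1)$ word operations, using constants that depend only on $w$ [10]. So colors and ranks take $O(1)$ steps to compute.

### A.2 Total Length of the Colors

Fix a sequence of $m$ updates. Its lineage tree has at most $2m+1$ vertices. Identify each non-sentinel node with the vertex into which it was inserted.

Walk around the tree depth first, taking left children first and recording every arrival at a vertex. This *tour* has at most $4m+1$ visits. The *position* of a node is the visit between its two subtrees. The sentinels have positions $-\infty$ and $+\infty$. We write $a<b$ to compare positions.

**Lemma 9.** *Let $G=(a,b)$ be a gap.*

1. *All visits to the subtree of $G$ lie strictly between the positions of $a$ and $b$. In particular, $<$ agrees with the list order.*
2. *If $a$ is not a sentinel, the gaps with left endpoint $a$ are exactly those reached from $a$ by one right turn followed by zero or more left turns.*
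3. *Suppose $a$ is not a sentinel, $G$ is in the list at time $\tau$, and a node $x$ with $a<x<b$ is inserted after $\tau$. Then $x$ is in the subtree of $G$, and no node inserted by time $\tau$ lies between $a$ and $x$.*

*Proof.* Part 1 follows by induction over the updates. An insertion places the two child subtrees on opposite sides of the new node. A removal keeps the left endpoint and moves the right endpoint to the right.

For part 2, a left child inherits its parent's left endpoint. The left endpoint of a right child is the node inserted into its parent.

For part 3, each gap enters the list when its parent leaves. So some ancestor of $x$, possibly $x$ itself, is a gap of the list at $\tau$. By part 1, this gap is $G$. By part 2, the tour descends directly from the position of $a$ to $G$. Every node between $a$ and $x$ is thus in the subtree of $G$, and is inserted after $\tau$. ∎

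Two nodes *$t$-agree* if their labels have the same first $3t^2$ bits. The *level* of a pair is the largest $t\le K$ for which it $t$-agrees.

For a power of two $t$ with $64\le t\le K$, a *$t$-pair* is a pair of non-sentinel nodes that are adjacent at some time and whose level is in $[t,2t)$. If $t<K$, their cv value is less than $24t^2$. Their color then has at most $4\log t+11\le t$ bits. If $t=K$, the color also has at most $t$ bits.

Fix $t$ and cut the tour into pieces of $t$ visits, the last possibly shorter. The nodes whose positions lie in one piece form a *segment*. Nodes in the same segment are at tree distance less than $t$.

**Lemma 10.** *Suppose $a$ and $b$ $t$-agree, and so do $a'$ and $b'$. Suppose also that $a,a'$ share a segment and $b,b'$ share a segment. Then the tree path from $a$ to $a'$ has the same shape as the path from $b$ to $b'$: the same numbers of upward and downward edges, with the same turns.*

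*Proof.* Let $p,p'$ be the distances from $a,a'$ to their lowest common ancestor. Define $q,q'$ likewise for $b,b'$. The depth fields give $p-p'\equiv q-q'\pmod{2^t}$. Both sides have absolute value less than $t$, so they are equal.

Suppose $q>p$, and hence $q'>p'$. Row $q-1$ of $b$ and row $q'-1$ of $b'$ describe two siblings, so their turns differ. The corresponding rows of $a$ and $a'$ describe the same ancestor, or are both zero. Both row indices are less than $t$, which contradicts $t$-agreement.

The case $p>q$ is symmetric. Hence $p=q$ and $p'=q'$, and $t$-agreement gives equal turns along the paths. ∎

In the setting of the lemma, $a=a'$ exactly when $b=b'$, and $a<a'$ exactly when $b<b'$. Applying it to the pairs $(a,a)$ and $(a,b)$ shows that distinct nodes that $t$-agree lie in different segments.

**Lemma 11.** *At most two $t$-pairs join any two given segments.*

*Proof.* By Lemma 10, these pairs can be written $(a_i,b_i)$ with

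$$a_1<\dots<a_k<b_1<\dots<b_k.$$

Choose a gap $G_i=(a_i,b_i)$ for each $i$. For $i<j$, the gaps $G_i$ and $G_j$ are never in the list together, since $a_i<a_j<b_i$. We claim that $G_j$ is in the list first.

Suppose not. Then $a_j$ has not yet been inserted while $G_i$ is in the list. By Lemma 9, there is a downward path from $a_i$ to $a_j$ that reaches $G_i$ by a right turn followed by left turns. By Lemma 10, the path from $b_i$ to $b_j$ has the same shape. Let $G^*$ be its vertex corresponding to $G_i$. By Lemma 9(2), $G^*$ has left endpoint $b_i$.

The gaps $G_i$ and $G^*$ are described by the same row of the labels of $a_j$ and $b_j$, and the index of that row is less than $t$. So their colors are congruent modulo $2^t$. The color of $G_i$ has at most $t$ bits, so the colors are equal by (2). But $G_i$ ends at $b_i$ and $G^*$ starts there, contradicting (1). This proves the claim.

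Now suppose $k\ge3$, and consider a time when $G_2$ is in the list. The node $a_3$ has already been inserted. The node $b_1$ is absent and will be present later, so it has not been inserted. Since $a_2<a_3<b_1<b_2$, this contradicts Lemma 9(3). ∎

**Lemma 12.** *The number of $t$-pairs is $O(m/t)$.*

*Proof.* If there is only one segment, there are no $t$-pairs. Otherwise there are $O(m/t)$ segments. Call a segment *open* from the insertion of its first node until all its nodes have been inserted and removed.

Consider a time when the nodes $a,b$ of a $t$-pair are adjacent. An open segment strictly between their segments has no node in the list. It therefore has both a removed node and a node not yet inserted. If there were two such segments, the removed node of the left one would lie between $a$ and the future node of the right one. This contradicts Lemma 9(3).

So the segments of $a$ and $b$ are at distance at most two in the sorted list of open segments. Each segment opens once and closes at most once. Each such event brings at most four new pairs within distance two. Thus $O(m/t)$ pairs of segments are ever joined by a $t$-pair, and Lemma 11 completes the proof. ∎

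*Proof of Theorem 3.* Section A.1 gives the time bound. There are at most $2m+1$ pairs of level below 64, and their colors have $O(1)$ bits. By Lemma 12, the other pairs contribute at most

$$O(m/K)\cdot K+\sum_{t=64,128,\dots,K/2}O(m/t)\,(4\log t+11)=O(m).\qquad ∎$$

## B Correctness and Analysis of the List

### B.1 Correctness

Call an execution *clean* if each winning descriptor is unsettled just before it wins. We prove Lemmas 13–15 for clean executions, and then show that every execution is clean.

In a clean execution, each win replaces live gaps exactly as a sequential update does. So the live gaps form a path between the sentinels, which we call *the list*. The *gap of $x$ on side $s$* is the most recently born gap that touches $x$ on that side.

**Lemma 13.** *In a clean execution, the following hold.*

1. *Suppose line 24 publishes $n$ in place of $d$. At the preceding read of $d$ on line 21, both old gaps of $n$ were live, and $d$, if not null, was settled and had not won.*
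2. *A published, unsettled descriptor is in its slot. A winner stays in its slot forever.*
3. *If `killer(g)` returns null, then $g$ was not dead when the call began. Otherwise it returns the winner that consumed $g$.*
4. *`current(x,s)` returns the gap of $x$ on side $s$ at some time during the call.*

*Proof.* We prove the parts together by induction on the length of the execution. By part 4, a descriptor's old gaps are born before it is created.

For part 1, line 22 found $n$ unsettled. Its old gaps were therefore live at the read on line 21. They were then the two gaps of $b$, so $b$ was in the list and $d$ had not won. By line 23, some old gap of $d$ differs from both. That gap was born and has endpoint $b$, so it was dead.

Part 2 follows because gap slots are written once, and a settled descriptor cannot subsequently win. Part 3 follows from part 2, since `killer` reads every slot that could hold a consumer of $g$.

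For part 4, let $h_0,h_1,\dots$ be the successive gaps of $x$ on side $s$. The pointer `x->gap[s]` starts at $h_0$. It moves only from a dead $h_i$ to $h_{i+1}$. We maintain that it is $h_j$ or $h_{j-1}$ when $h_j$ is the latest of these gaps to be born. Given this, any call to `current(x,s)` begun after $h_j$ is born leaves the pointer at $h_j$ or beyond. Lines 19 and 30 complete such a call before a consumer of $h_j$ is published. So the property still holds when $h_{j+1}$ is born.

Now suppose a call reads $h_i$. If it returns $h_i$, then $h_i$ was live at the read or is the last gap of $x$ on that side. Otherwise it returns $h_{i+1}$. In that case the latest index was at most $i+1$ at the read, and at least $i+1$ when `killer` returned. It equaled $i+1$ at some time in between. ∎

Consequently, if `settled(d)` returns false, then $d$ was unsettled when the test began. Also, `resolve(d)` returns only when $d$ is settled. By part 1, the two old gaps of a published removal were once live together, and distinct published removals have distinct pairs of old gaps.

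Two descriptors from different slots *meet* if they share an old gap and, at some time, both are published and unsettled.

**Lemma 14.** *In a clean execution, a removal meets at most one descriptor from each slot.*

*Proof.* This is immediate for gap slots. Suppose a removal $r$ meets $q$ and $q'$ from one node's slot, with $q$ published first. Consider the read of that slot on line 21 in the iteration that publishes $q'$. By Lemma 13(1), $q$ is settled at that time. Since $q$ meets $r$, the descriptor $r$ has already been published.

Since $r$ meets $q'$, it remains unsettled, and in its slot, until $q'$ is published. The publisher therefore finds $r$ among the rivals of $q'$. It completes `resolve(r)` before publishing $q'$, a contradiction. ∎

**Lemma 15.** *Every execution is clean.*

*Proof.* Suppose $z$ is the first descriptor to win while settled. The preceding lemmas apply up to that step. By line 16, $z$ was unsettled at some time after its publication. Let $z'$ be the descriptor whose win first settles $z$, and let $\tau$ be that step. Just before $\tau$, both are published and unsettled, so both occupy their slots. Hence they meet and have different ranks. Call the lower-ranked one $lo$ and the other $hi$.

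Consider the two iterations of `resolve` that perform their winning CAS steps. Both descriptors are settled after $\tau$. So, in each iteration, the test on line 16 began before $\tau$.

The iteration for $hi$ did not find $lo$ among its rivals. Otherwise it would have completed `resolve(lo)` before $\tau$. It therefore read its value $v$ before $lo$ was published. In particular, $hi$ was published before $lo$.

The iteration for $lo$ thus found $hi$ and completed `warn(hi,lo)` before $\tau$. The state of $hi$ then contains $lo$'s slot until $hi$ wins. Since the CAS for $hi$ succeeds, $v$ already contained that slot.

The slot was therefore added, before $lo$ was published, by `warn(hi,q)` for another descriptor $q$ from $lo$'s slot. That iteration of `resolve(q)` read $hi$ and then found $q$ unsettled on line 14. So $hi$ meets both $q$ and $lo$. Since $hi$ has the higher rank, it is a removal. This contradicts Lemma 14. ∎

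*Proof of Theorem 4.* Linearize a successful `tryInsert` when its descriptor wins. Linearize `remove(x)` when a removal of $x$ wins. This happens during the operation, because only marked nodes are evicted, only this operation marks $x$, and `evict(x)` returns only after $x$ is removed.

Lemma 13(4) supplies a linearization point for `neighbor`. By Lemma 13(2), `contains` can be linearized at its first read if it returns true, and at its last read otherwise.

Consider a failed `tryInsert(a,b)`. Let $\tau$ be a time during line 29 when $g$ is the right gap of $a$. If $a$ is absent at $\tau$, or $g$ does not end at $b$, linearize at $\tau$. Otherwise $g$ is live at $\tau$ and dead by the end of line 31. It was consumed by another descriptor, and the operation's own descriptor can never win. Linearize just after $g$ dies, when $a$ and $b$ are not adjacent in the list. ∎

### B.2 Amortized Time Bound

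A gap is *contested* if, at some time, it is live and both its endpoints are marked.

**Lemma 16.** *No two contested gaps have the same endpoints.*

*Proof.* Suppose $a$ and $b$ are adjacent and marked at time $\tau$, and another gap $(a,b)$ is born at a later time $\tau'$. Both nodes are in the list throughout this interval. Consider the changes to the left gap of $b$ during it. The first is an insertion and the last is a removal. So some node $x$ is inserted by one of these changes and removed by the next. It is the left neighbor of $b$ for its whole time in the list.

Hence `remove(x)` finds $b$ marked and tries the CAS on `b->guard[1]`. If the CAS succeeded, $b$ would be removed before $x$ was marked. So an earlier CAS succeeded, performed by `remove(y)` for some other node $y$.

The node $y$ was the left neighbor of $b$ at some time before $\tau'$. It stays unmarked, and hence in the list, until $b$ is removed. Since $a$ is marked, $y\ne a$. At $\tau'$, therefore, $y$ lies to the left of $a$. It follows that $a$ had not been inserted when $y$ and $b$ were adjacent. So $a$ was inserted after $b$.

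The symmetric argument, applied to the right gap of $a$, shows that $b$ was inserted after $a$. This is a contradiction. ∎

Fix an execution with $m$ invocations. Call a removal *interior* if it meets a removal on each side.

**Lemma 17.** *The ranks of all interior removals sum to $O(m)$.*

*Proof.* Removals are created only for marked nodes, so both old gaps of an interior removal are contested. Charge the removal to the gap born later, breaking ties arbitrarily. The other gap was live just after that birth, since the two were once live together. Published removals have distinct pairs of old gaps, so each gap is charged at most twice.

By (3), each charge is less than twice the length of the gap's color. By Lemma 16, the charged gaps have distinct pairs of endpoints. None of these endpoints is a sentinel. Now apply Theorem 3 to the sequence of winning updates. ∎

A call `resolve(d)` is *trivial* if $d$ is settled when it begins. Such a call takes $O(1)$ steps.

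**Lemma 18.** *A call `resolve(d)`, including its recursive calls, takes $O(1)$ steps if $d$ is an insertion. If $d$ is a removal, it takes $O(1+\rho)$ steps, where $\rho$ is the sum of the ranks of the interior removals that meet $d$.*

*Proof.* The state of $d$ changes during each complete iteration that does not return. So there are at most six iterations, each taking $O(1)$ steps apart from recursion. An insertion makes no recursive calls.

Suppose `resolve(q)` makes a nontrivial recursive call on a removal $r$. When the preceding test on line 14 began, both were published and unsettled, so they meet. By Lemma 14, there is at most one such $r$ on each side of $q$. Only the first call on it can be nontrivial.

On the side facing $q$, the only removal that $r$ meets is $q$, whose rank is higher. Hence the nontrivial calls on removals form at most two paths $d,r_1,\dots,r_k$ of strictly decreasing rank. If $k\ge2$, then $r_1$ is interior and $k\le\mathrm{rank}(r_1)+1$. ∎

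**Lemma 19.** *The loop of `merge` has at most four iterations.*

*Proof.* Suppose the third iteration passes line 22. Then $g_0$ and $g_1$ were the gaps of $b$ from the start of the loop through that iteration's read of `b->op`. The first two iterations must have executed line 24, so the slot changed during each of them.

The descriptor $d$ read in the third iteration therefore replaced one published after the loop began. By Lemma 13(1), the old gaps of $d$ were live at some time between the start of the loop and the third read. They are thus $g_0$ and $g_1$. The third iteration resolves $d$, and the fourth returns. ∎

*Proof of Theorem 5.* The worst-case bounds follow from the code and Lemma 18.

Each node is the argument of at most three calls to `evict`, made by its remover and its two guards. Each completed `merge` in such a call ends with one of its gaps dead, and later iterations do not use that gap. At most $2m+1$ gaps are born, so there are $O(m)$ calls to `merge`. By Lemma 19, they take $O(m)$ steps apart from their nontrivial calls to `resolve` on removals.

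A removal $d$ can be passed directly from `merge` to `resolve` only by an `evict` of one of the three endpoints of its old gaps. Each such `evict` makes at most one nontrivial call on $d$, so there are at most nine. Each interior removal meets at most two removals. By Lemmas 17 and 18, all these calls together take $O(m)$ steps.

The bound holds for every finite prefix of an execution. An infinite execution therefore has infinitely many invocations, and hence infinitely many completed operations. ∎

### B.3 Wait-Freedom

*Proof of Theorem 6.* Add a shared array `Req[0..P-1]` of node pointers, initially null. Add a shared pointer `Cur` to an immutable record `(node, index)`, initially `(null, 0)`. The routine `assist(c)` runs the unmodified `evict` on `c->node`, unless that field is null.

Each `tryInsert` now begins with `assist(Cur)`. Call an `evict` on line 36 or 37 *primary*. A primary `evict(b)` performs `assist(Cur)` at the start of each iteration. After $Q=P^3K$ iterations, its process $p$ switches to the following slow path.

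```
Req[p] = b;
while (contains(b)) {
  c = Cur; assist(c);
  i = (c->index + 1) % P;
  CAS(&Cur, c, new Record(Req[i], i)); }
```

Only marked nodes are evicted, and each eviction still returns only after its node is removed. So the proofs of Theorem 4 and Lemmas 13–19 remain valid.

We first bound the cost of `assist`. Suppose `Cur` receives a record whose node $y$ is in the list. Consider the period from then until $y$ is removed. `Cur` does not change in this period, and a process that reads it publishes only removals of $y$ for the rest of the period.

A descriptor is settled before the `tryInsert` or `merge` that published it returns. So every other descriptor that wins in the period belongs to an unfinished call whose process last read `Cur` before the period. That call is not part of an `assist`, since the nodes of earlier records have been removed. Outside `assist`, a process publishes at most one descriptor between reads of `Cur`.

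Thus at most $P+1$ descriptors win in the period, and an `assist` makes $O(P)$ calls to `merge`. Ranks are less than $2K$ by (3). By Lemmas 18 and 19, an `assist` therefore takes $O(PK)$ steps. It takes $O(1)$ steps if its node is null or already removed.

Next, `Cur` changes during every iteration of the slow path. After $p$ writes `Req[p]`, every change except possibly the first uses an entry of `Req` read after that write. Unless $b$ is removed sooner, one of the first $P+1$ changes installs $b$, and the next change follows its removal. So the slow path has at most $P+2$ iterations. Every update therefore finishes in $O(QPK)=O(P^4\log^2w)$ steps.

Finally, the proof of Theorem 5 bounds the number of primary iterations by $O(m)$. It also bounds their cost outside `assist` by $O(m)$. So there are $O(m/Q)$ slow paths, each installing $O(P)$ records. For each record, each process begins at most one `assist` before the record's node is removed. These calls cost $O(m/Q)\cdot O(P)\cdot P\cdot O(PK)=O(m)$ in total. The remaining $O(m)$ calls to `assist` take constant time each. ∎

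## C Proofs of the Lower Bounds

### C.1 Repeated Removals

*Proof of Theorem 7.* Let the integer $t\ge1$ bound the amortized cost. Put $k=2^{8t}$ and $u=8tk$. We derive a contradiction from

$$P\ge 1+(k+1)\,u^{8^{2t}}.$$

This shows that $P<2^{2^{O(t)}}$, as required.

In a *setup*, one process runs alone and appends nodes $x_1,\dots,x_k$. Form groups $G_0,\dots,G_k$ of $u^{8^{2t}}$ other processes each. For $i\ge1$, members of $G_i$ will call `remove(x_i)`. Members of $G_0$ will ask for the right neighbor of the left sentinel. An operation is invoked at its first step and responds at its last. From now on we consider only steps after the setup.

A step *modifies* an object if it is a write, or a CAS that changes the value. A step has at most two *parents*. One is the previous step of the same process. The other, unless the step is a write, is the latest earlier step that modified the same object. By induction, restricting an execution to a set of steps closed under parents gives a valid execution. Each retained step has the same response, effect and parents as before.

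Processes in the groups currently being run are *active*, *stopped* or *erased*. Stopped processes keep their past steps and take no more. Erased processes have no steps. We maintain the following invariant:

> No step of an active process is a parent of another process's step.

Any set of active processes can therefore be erased.

**One round.** Suppose we are running at most $k$ groups. Each has at least $n=u^{8^j}$ active members, where $j\ge1$, and each member has taken fewer than $2t$ steps. We give one more step to every surviving unfinished member, while keeping at least $n^{1/8}$ active members per group. A finished member is treated as poised at a private dummy object, and skips its step.

Each group contains $\sqrt n$ members that are either all poised at one object or poised at pairwise distinct objects. Keep these and erase its other active members. In the first case, call the object *crowded*. In the second, call the group *scattered*.

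Say that an active process $q$ *blocks* another active process $p$ if $p$ is in a scattered group and $q$ has accessed, or is poised at, the object at which $p$ is poised. A process blocks at most $2tk$ others. Choose $2n^{1/8}$ members of each group uniformly and independently across groups. The expected number of blocking pairs among the chosen processes is at most

$$k\cdot2n^{1/8}\cdot2tk\cdot\frac{2n^{1/8}}{\sqrt n}=\frac{8tk^2}{n^{1/4}}\le\frac{8tk^2}{u^2}<1.$$

Fix a choice with no blocking pair, and erase the active processes not chosen.

Now let the members of scattered groups take their steps. At each crowded object, first schedule the steps that would not modify its current value. Then schedule the remaining CAS steps, and finally the writes. Only the first of those CAS steps modifies the object. After the round, stop the process that performed it, if any. Also stop the process that last modified the object before the round, if it is active.

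This preserves the invariant. At most two processes are stopped per crowded object, and $2k\le n^{1/8}$, so each group retains at least $n^{1/8}$ active members. Moreover, a path of parent links contains at most two steps of this round.

**The removers.** Run $G_1,\dots,G_k$ for $2t$ rounds. This stops at most $4tk$ processes and leaves at least $u$ active members in each group.

Each group has an active member that has finished. Otherwise, keep $u$ active members of that group and erase all other active processes. The resulting execution has at least $2tu$ steps. Including the setup, it has at most $k+4tk+u<2u$ invocations, which contradicts the amortized bound.

Stop one finished member of each group, and erase the other active removers. A removal of every $x_i$ has now completed.

**The query.** Run $G_0$ for $2t$ rounds, stopping at most $4t$ more processes. Since $2k+4tk+4t<u$, the same counting argument shows that some member $p$ finishes. By linearizability, it returns the right sentinel.

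Consider the last step of $p$ together with all its ancestors. Each parent path has at most $8t$ steps, so this set has fewer than $2^{8t}=k$ steps. It therefore contains no step of some group $G_i$ with $i\ge1$. Restrict the execution to the setup and this set. Process $p$ still returns the right sentinel, although `remove(x_i)` was never invoked. This contradicts linearizability. ∎

### C.2 Unconditional Insertion

We use the following result of Attiya, Hendler and Woelfel [3]. Every deterministic deadlock-free mutual exclusion algorithm for $P$ processes from read, write and CAS has an execution in which each process enters the critical section once, and which incurs $\Omega(P\log P)$ remote memory references in the cache-coherent model.

*Proof of Theorem 8.* We build a queue lock in the style of [16]. To acquire the lock, a process calls `insertFirst`, supplying as the node's value a pointer to a new flag that is initially false. It then asks for the node's right neighbor. If that neighbor is the sentinel, it enters the critical section. Otherwise it first waits until the neighbor's flag is true. To release the lock, it sets its own flag.

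All insertions occur at the left end, so a node's right neighbor is always the node inserted just before it, or the sentinel if there is none. Processes therefore enter one at a time, in the order of their insertions, and the lock is deadlock-free.

Suppose the list has amortized cost $t$. When each process enters once, the list operations take at most $2Pt$ steps. Each flag changes once, so the remaining code incurs $O(P)$ remote references. Hence $2Pt+O(P)=\Omega(P\log P)$, and $t=\Omega(\log P)$. ∎
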